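# Optimal Simultaneous Prediction and Confidence Bands for Additive Function-on-Function Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality theory for the additive function-on-function regression model concerns the prediction error averaged over a new curve from the training distribution. It gives no guarantee at a curve chosen by the user, or after that distribution has changed. We construct a confidence band for the mean response that holds simultaneously at every time point and every predictor curve. Its coverage is guaranteed in finite samples, for any distribution of the predictor and any errors with bounded variance. For Gaussian predictors of Matérn type, with any smoothness other than one, we find the minimax width of such a band over every Hölder ball of curves, including the logarithmic factors. Our band attains this width without knowing the covariance. The same rate is minimax for uniform prediction and for selecting the curve with the largest mean response. We also prove a lower bound that holds for every distribution of the predictor.

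## 1 Introduction

In functional data analysis, regression models describe how an outcome depends on an entire curve. Prediction is well understood when this dependence is linear (Cai and Hall, 2006; Cai and Yuan, 2012). Without any structure, the optimal rates are only logarithmic (Meister, 2016). The continuously additive model of Müller et al. (2013) and McLean et al. (2014) lies between these extremes, and Scheipl et al. (2015) extended it to functional outcomes.

For scalar outcomes, Wang and Ruppert (2015) found the minimax rate of the average prediction error in terms of the eigenvalues of an operator built from the predictor and a reproducing kernel. Reimherr et al. (2018) obtained the same rate of convergence for functional outcomes. They left open the construction of confidence bands, as well as convergence rates for the regression surface itself. Their paper is our starting point.

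Inference for the mean response has so far treated one predictor curve at a time. Müller et al. (2013) proved asymptotic normality of individual predictions. Kim et al. (2018) proposed pointwise bootstrap intervals and assessed them numerically. Dette and Tang (2021), in the linear model, and Sang and Li (2022), in a nonlinear kernel model, derived asymptotic bands that are simultaneous in time at a single curve.

Many uses of the model require simultaneity over curves as well. One may want to find the worst scenario in a large class, or the best treatment profile (see Long and Zhang, 2026). The distribution of the predictor may also change, as it does for the intraday returns studied by Reimherr et al. (2018). For an infinite-dimensional Gaussian process, even a constant change of volatility produces a law that is singular to the original one, so average errors cannot be transferred by reweighting.

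The goal of this work is to determine how accurately the mean response can be learned at all curves at once. The answer is an explicit function of three smoothness indices: those of the regression surface, the training curves and the curves at which we predict. No eigenvalue condition on a composite operator is assumed. To our knowledge these are the first minimax results for this problem.

Several of our tools are borrowed. We bound linear functionals through their worst-case bias, as in Donoho (1994), and fit a function to many such bounds, as in Juditsky and Nemirovski (2020). Voting over blocks goes back to Nemirovsky and Yudin (1983), and its combination with generic chaining is due to Bartl and Mendelson (2025). Hermite expansions of additive functionals appear in Guo and Zhang (2019). The new work is a decomposition of the regression functional for which these tools are sharp, together with the matching lower bounds.

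The model is introduced in Section 2 and the band in Section 3. The results are presented in Section 4, and all proofs are in the appendix.

## 2 Model and Background

We observe i.i.d. pairs of curves satisfying
$$Y_i(t)=\int_0^1 g(t,s,X_i(s))\,ds+\varepsilon_i(t),\qquad t\in[0,1],\quad i=1,\dots,n. \tag{1}$$
For a function $h$ on $[0,1]\times\mathbb R$, put $F_h(x)=\int_0^1h(s,x(s))\,ds$. With $g_t=g(t,\cdot,\cdot)$, our target is the mean response
$$\mu(t,x)=F_{g_t}(x).$$

Let $\mathbb K$ be the Hilbert space with norm $\|h\|_{\mathbb K}^2=\int_0^1\int_{\mathbb R}\{h^2+(\partial_yh)^2\}\,dy\,ds$. The reproducing property of the exponential kernel gives
$$F_h(x)=\langle h,k_x\rangle_{\mathbb K},\qquad k_x(s,y)=\tfrac12e^{-|y-x(s)|},\qquad \|k_x\|_{\mathbb K}^2=\tfrac12 .$$

For $b>0$, the Hölder norm $\|\cdot\|_{C^b}$ is the maximum of the sup norms of the derivatives of order less than $b$ and the $(b+1-\lceil b\rceil)$-Hölder constants of those of order $\lceil b\rceil-1$. These constants are computed over pairs of points at $\ell^1$ distance at most one, so the norm increases with $b$. By $C^0$ we mean the continuous functions with the sup norm. Given $R,B>0$, $\beta\ge1$ and $\gamma\ge0$, define
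$$\mathcal H_\beta=\{h:\|h\|_{C^\beta}\le R,\ \|h\|_{\mathbb K}\le R\},\qquad \mathcal X_\gamma=\{x:\|x\|_{C^\gamma[0,1]}\le B\}.$$
The ball $\mathcal X_\gamma$ contains the curves at which we wish to predict.

We write $\widetilde u(\omega)=\int e^{-i\omega s}u(s)\,ds$, and call the support of $\widetilde u$ the *spectrum* of $u$. The letters $\Xi,V,W$ denote frequencies in $\{1,2,4,\dots\}$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on fixed parameters of the model and the construction.

We use two standard decompositions. For the first, fix an even Schwartz function $\phi_1$ such that $\widetilde\phi_1$ equals one on $[0,1]$, decreases on $[1,2]$ and vanishes beyond. Define $\phi$ by $\widetilde\phi(\xi)=\widetilde\phi_1(\xi)-\widetilde\phi_1(2\xi)\ge0$, and put $\phi_\Xi=\Xi\phi(\Xi\,\cdot)$ for $\Xi\ge2$. The spectrum of $\phi_\Xi$ lies in $\mathcal B_\Xi$, where
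$$\mathcal B_1=[-2,2],\qquad \mathcal B_\Xi=\{\Xi/2\le|\xi|\le2\Xi\}\quad(\Xi\ge2).$$
Let $S_V$ be convolution with $V\phi_1(V\cdot)=\sum_{\Xi\le V}\phi_\Xi$.

For the second, fix a large integer $q$ and take the orthonormal wavelet basis of $L^2[0,1]$ of Cohen et al. (1993), with $q$ continuous derivatives and at least $q$ vanishing moments. Level $W\ge W_0$ consists of $O(W)$ functions $\psi_{Wj}$, supported within $O(1/W)$ of $j/W$, with $\|\psi_{Wj}\|_1\lesssim W^{-1/2}$. The scaling functions are included in level $W_0$. Let $\Delta_W$ be the projection onto level $W$, and let $\Pi_W=\sum_{W'\le W}\Delta_{W'}$. Then
$$\|\Pi_Wu\|_\infty\lesssim\|u\|_\infty,\qquad \|u-\Pi_Wu\|_\infty\lesssim W^{-b}\|u\|_{C^b}\quad(0<b\le q). \tag{2}$$
By Bernstein's inequality and Sobolev extension, each $u$ in the range of $\Pi_W$ has an extension to $\mathbb R$, depending linearly on $u$, with
$$\int(1+|\omega/W|^{2q})\,|\widetilde u(\omega)|^2d\omega\lesssim\|u\|_{L^2[0,1]}^2. \tag{3}$$

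## 3 Construction

We begin with a single continuous linear functional $\ell$ on $\mathbb K$, which we identify with its representer. For a block of observations $I\subset\{1,\dots,n\}$, let
$$r_I(\ell)^2=\min_a\Big\{\Big\|\ell-\sum_{i\in I}a_ik_{X_i}\Big\|_{\mathbb K}^2+\sum_{i\in I}a_i^2\Big\},\qquad \hat\ell_I(t)=\sum_{i\in I}a_iY_i(t), \tag{4}$$
where the second formula uses the minimizing weights. Equivalently, $\hat\ell_I(t)$ is $\ell$ applied to the minimizer of $\sum_{i\in I}\{Y_i(t)-F_h(X_i)\}^2+\|h\|_{\mathbb K}^2$. Both quantities in (4) are functions of the data alone.

Next we choose the functionals. Let $p$ be the standard normal density, and set
$$G_h(s,y)=p(y)\Big\{h(s,y)-\int h(s,z)p(z)\,dz\Big\},$$
$$\ell_0(h)=\int_0^1\!\!\int hp\,dy\,ds,\qquad \ell_A(h)=\int_0^1\!\!\int G_hA\,dy\,ds\quad(A\in L^2(\mathbb R^2)).$$
With $w_x(s)=1/p(x(s))$ and $A_{\Xi,x}(s,y)=w_x(s)\phi_\Xi(x(s)-y)$, we have, for $h\in C^\beta\cap\mathbb K$ and $x\in\mathcal X_\gamma$,
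$$F_h(x)=\ell_0(h)+\int_0^1w_x(s)G_h(s,x(s))\,ds=\ell_0(h)+\sum_\Xi\ell_{A_{\Xi,x}}(h). \tag{5}$$
We split each $A_{\Xi,x}$ further by operators $T$ acting on the variable $s$.

* If $\gamma<1$, we use $T=\Delta_W$, for $\Xi,W\le n$.
* If $\gamma\ge1$, we first extend every $x\in\mathcal X_\gamma$ to $\mathbb R$, with support in $[-1,2]$ and $C^\gamma$ norm at most a constant $B'\ge1$. We multiply $w_x$ by a fixed smooth cutoff that equals one on $[0,1]$ and is supported in $[-1,2]$. Fix a power of two $L\ge\max(8B',W_0)$. For $L\Xi\le V\le W\le n$ we use
$$S_{L\Xi},\qquad S_V-S_{L\Xi},\qquad T_{V,W}=\begin{cases}\Pi_V(1-S_V),&W=V,\\ \Delta_W(1-S_V),&W>V.\end{cases}$$

Wavelet projections act on the restriction to $[0,1]$ and are set to zero outside it. Each pair $(\Xi,T)$ defines a *family*
$$\mathcal A=\{TA_{\Xi,x}:x\in\mathcal X_\gamma\}\cup\{0\}\subset L^2(\mathbb R^2),$$
and there are at most $3n^3$ families.

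Let $Z$ be Gaussian white noise on $\mathbb R^2$ and put $\Gamma(\mathcal A)=\mathrm E\sup_{A\in\mathcal A}Z(A)$. The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) provides sets $\mathcal A_k\subset\mathcal A$, $k=1,2,4,\dots$, such that
$$|\mathcal A_k|\le2^k,\qquad \sup_{A\in\mathcal A}\sum_k\sqrt k\,\operatorname{dist}(A,\mathcal A_k)\le C\,\Gamma(\mathcal A). \tag{6}$$
The *links of order $k$* are $\ell_0$ and, for each family, the functionals $\ell_{A-A'}$ with $A\in\mathcal A_k$ and $A'\in\mathcal A_{k/2}\cup\{0\}$. There are at most $4n^34^k$ of them.

Finally we let the blocks vote. For each power of two $k\in[9\log_2n,\,n]$, fix $k$ disjoint blocks of size $\lfloor n/k\rfloor$. For $t\in\{1/n,\dots,1\}$, let $\mathcal C_t$ be the set of $h\in\mathbb K$ such that, for every such $k$ and every link $\ell$ of order $k$, the inequality
$$|\ell(h)-\hat\ell_I(t)|\le2^8\max(R,\sqrt M)\,r_I(\ell) \tag{7}$$
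fails on fewer than $k/4$ blocks. Here $M$ bounds the error variance. For other $t$, use the set at the nearest grid point. The band is
$$\mathcal I_n(t,x)=\Big[\inf_{h\in\mathcal C_t\cap\mathcal H_\beta}F_h(x)-\frac Rn,\ \ \sup_{h\in\mathcal C_t\cap\mathcal H_\beta}F_h(x)+\frac Rn\Big],$$
or $\{0\}$ if the intersection is empty.

For a point estimate, let $\hat g_t$ be an element of $\mathcal C_t$ that lies in every $\mathcal H_b$, $b\ge1$, that meets $\mathcal C_t$. It exists because these balls are nested and weakly compact, and $\mathcal C_t$ is weakly closed. If no ball meets $\mathcal C_t$, put $\hat g_t=0$. The predictor $\hat\mu(t,x)=F_{\hat g_t}(x)$ does not use $\beta$.

### 3.1 Alternative Domains

The time $t$ enters the proofs only through a union bound over the grid. The upper bounds below are therefore unchanged for $t\in[0,1]^d$, once the constant $9$ is increased.

They also hold when the integral in (1) runs over a window $[a_t,b_t]$ with Lipschitz endpoints and length bounded away from zero. One maps each window affinely onto $[0,1]$, which preserves the assumptions with uniform constants, and replaces $R/n$ by $C/n$. This covers the historical model, in which only past values of $X$ are used, for $t$ bounded away from zero.

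## 4 Asymptotic Theory

**Assumption 1.** We use the following conditions.

(i) The pairs $(X_i,Y_i)$ are i.i.d. and satisfy (1), and $X$ is a measurable process.

(ii) For every $t$, $\mathrm E[\varepsilon(t)\mid X]=0$ and $\mathrm E[\varepsilon(t)^2\mid X]\le M$, where $M>0$.

(iii) For all $t,t'$, $g_t\in\mathcal H_\beta$ and $\|g_t-g_{t'}\|_\infty\le R|t-t'|$.

(iv) $X$ is a stationary Gaussian process with mean zero, variance one and covariance $\int e^{i\omega(s-s')}f(\omega)\,d\omega$, where $f(\omega)\asymp(1+|\omega|)^{-2\nu-1}$ for some $\nu>0$, $\nu\ne1$.

Coverage does not require part (iv).

**Theorem 1.** *Under Assumption 1(i)–(iii), for every $n\ge2$,*
$$\mathrm P\big\{\mu(t,x)\in\mathcal I_n(t,x)\text{ for all }t\in[0,1]\text{ and all measurable }x\big\}\ge1-1/n .$$

To discuss optimality, fix the law of $X$, a level $\alpha\in(0,1)$ and a time $t_0$. Define
$$\begin{aligned}
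\mathfrak R_n^{\rm band}&=\inf_{\mathcal I}\ \sup\ \mathrm E\sup_{t,\;x\in\mathcal X_\gamma}\operatorname{length}\mathcal I(t,x),\\
\mathfrak R_n^{\rm pred}&=\inf_{\check\mu}\ \sup\ \mathrm E\sup_{t,\;x\in\mathcal X_\gamma}|\check\mu(t,x)-\mu(t,x)|,\\
\mathfrak R_n^{\rm opt}&=\inf_{\hat x}\ \sup\ \mathrm E\Big[\sup_{x\in\mathcal X_\gamma}\mu(t_0,x)-\mu(t_0,\hat x)\Big].
\end{aligned}$$
The unmarked suprema run over all $g$ and all error laws allowed by (i)–(iii). The first infimum is over bands whose simultaneous coverage on $[0,1]\times\mathcal X_\gamma$ is at least $1-\alpha$ for all of these. The others are over all predictors $\check\mu$ and all data-dependent choices $\hat x\in\mathcal X_\gamma$.

Put $\kappa=\max(1,1/\nu)$ and
$$\rho_n=\begin{cases}
\Big(\dfrac{\log n}{n}\Big)^{\frac{\beta}{2\beta+2+\kappa}}+\ n^{-\frac{\beta}{2\beta+2\nu+2-\gamma}},&0\le\gamma<1,\\[3ex]
n^{-\frac{\beta}{2\beta+1+\kappa+1/\gamma}}+\ \dfrac1{\sqrt{\log n}}\Big(\dfrac{\sqrt{\log n}}{n}\Big)^{\frac{\beta+\gamma-1}{2\beta+2\nu+1}},&\gamma\ge1 .
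\end{cases}$$
Our main result is the following.

**Theorem 2.** *Under Assumption 1, for all $\beta\ge1$ and $\gamma\ge0$,*
$$\mathfrak R_n^{\rm band}\asymp\mathfrak R_n^{\rm pred}\asymp\mathfrak R_n^{\rm opt}\asymp\rho_n\qquad(n\to\infty).$$
*If $q>\max(\beta,\gamma,\nu+1)$, these rates are attained by $\mathcal I_n$, by $\hat\mu$, and by any curve that maximizes $\hat\mu(t_0,\cdot)$ over $\mathcal X_\gamma$ to within $1/n$.*

**Theorem 3.** *For every law of $X$, each of the three risks is bounded below, for large $n$, by a constant multiple of the first term of $\rho_n$ evaluated at $\kappa=1$. The constant does not depend on the law.*

We comment first on the assumptions. Part (ii) allows heavy tails, heteroscedasticity and arbitrary dependence along the error curve. Part (iii) requires square integrability in $y$, as does the kernel framework of Reimherr et al. (2018). Part (iv) covers the Matérn family, including the Ornstein–Uhlenbeck process ($\nu=1/2$) and the process used in their simulations ($\nu=5/2$). The upper bounds use (iv) only through a lower bound on $\mathrm EF_h(X)^2$. They therefore extend to any mixture that gives positive weight to such a process.

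The two terms of $\rho_n$ correspond to two kinds of features of $g$. The first is a thin ridge in the $(s,y)$ plane that follows an unknown curve of $\mathcal X_\gamma$. It has its full effect on that curve, while most training curves cross it quickly. This term stops depending on $\nu$ once the training curves are differentiable. If $\nu>1$ and this term dominates, as it does when $\gamma\ge\nu+1/2$, Theorem 3 shows that no other distribution of the predictor gives a better rate.

The second feature is a pattern that oscillates faster in $s$ than in $y$, so that its level lines are steep. The slopes of $n$ differentiable Gaussian curves are at most of order $\sqrt{\log n}$, and steeper patterns nearly cancel along all of them. This explains the unusual logarithm. It resembles the invisible singularities of limited-angle tomography (Quinto, 1993).

The table gives $\rho_n$ for $\beta=2$.

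| | $\gamma=0$ | $\gamma=1$ | $\gamma=2$ | $\gamma=3$ |
|---|---|---|---|---|
| $\nu=1/2$ | $(\log n/n)^{1/4}$ | $n^{-1/4}$ | $n^{-4/15}$ | $n^{-3/11}$ |
| $\nu=3/2$ | $n^{-2/9}$ | $n^{-1/4}(\log n)^{-3/8}$ | $n^{-4/13}$ | $n^{-6/19}$ |
| $\nu=5/2$ | $n^{-2/11}$ | $n^{-1/5}(\log n)^{-2/5}$ | $n^{-3/10}(\log n)^{-7/20}$ | $n^{-6/19}$ |

Both ends of the range of $\gamma$ are informative. Taking $\gamma$ large shows that the response to one fixed smooth curve can be estimated with any exponent below $\beta/(2\beta+1+\kappa)$. Simultaneity over curves thus costs a power of $n$, whereas in finite-dimensional regression it costs a logarithm.

At $\gamma=0$, for continuous $h$,
$$\sup_{\mathcal X_0}F_h-\inf_{\mathcal X_0}F_h=\int_0^1\max_{|y|,|y'|\le B}\{h(s,y)-h(s,y')\}\,ds .$$
For $h=\hat g_t-g_t$, this quantity lies between the regret of the plug-in maximizer and twice the uniform prediction error. Theorem 2 therefore also gives the minimax rate for estimating $g$ in this loss, which disregards the unidentifiable additive functions of $(t,s)$.

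The proof of the upper bound treats each term of (5) as a sum of noise along a path, maximized over paths. This is a last passage percolation problem, of the kind that also arises in detecting a hidden path (Arias-Castro et al., 2008). The noise level at each pair of frequencies is governed by the convolution powers of $f$. For $\nu>1$, their transition from Gaussian to polynomial tails separates the two terms of the rate.

## 5 Conclusions and Future Work

The additive model allows honest inference about the whole regression operator at a polynomial rate, even at curves unlike those in the sample. We have determined that rate for Matérn-type predictors.

Several questions remain. Our band has conservative constants and exponentially many constraints, so it establishes what is attainable but is not a practical algorithm. We have not found a limit distribution for the maximal deviation. The boundary value $\nu=1$ is excluded, and there we expect further logarithmic factors. The optimal width for general nonstationary or non-Gaussian predictors is also open.

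## A Proofs of the Theorems

The auxiliary lemmas are stated and proved in Section A.6.

### A.1 Proof of Theorem 1

For a grid point $t$,
$$\ell(g_t)-\hat\ell_I(t)=\Big\langle\ell-\sum_{i\in I}a_ik_{X_i},\,g_t\Big\rangle_{\mathbb K}-\sum_{i\in I}a_i\varepsilon_i(t).$$
Given the predictors, this has second moment at most $\max(R^2,M)\,r_I(\ell)^2$. Hence (7) fails for $h=g_t$ with probability at most $2^{-16}$, independently over the blocks. At least $k/4$ of the $k$ blocks fail with probability at most $2^k2^{-4k}=8^{-k}$. A union bound over grid points, orders and links gives a total probability of at most
$$n\sum_{k\ge9\log_2n}4n^3\,4^k\,8^{-k}\le8n^{-5}\le1/n. \tag{8}$$
Outside this event, $g_t\in\mathcal C_t\cap\mathcal H_\beta$ at every grid point. Moving $t$ to the grid changes $\mu(t,x)$ by at most $R/n$. ∎

### A.2 Proof of Theorem 2 – Re-expressing the Width

For a family $\mathcal A$, let $d(\mathcal A)=\sup_{A\in\mathcal A}\|A\|_2$. Let $\sigma(\mathcal A)$ be the least constant such that
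$$\ell_A(h)^2\le\sigma(\mathcal A)^2\,\|A\|_2^2\;\mathrm EF_h(X)^2\qquad\text{for all }A\in\operatorname{span}\mathcal A,\ h\in\mathbb K .$$
Every link then satisfies $\ell(h)^2\le\tau_\ell^2\,\mathrm EF_h(X)^2$, with $\tau_\ell=\sigma(\mathcal A)\|A-A'\|_2$ for $\ell_{A-A'}$. Since $\ell_0(h)=\mathrm EF_h(X)$, we can take $\tau_{\ell_0}=1$.

By the Riesz theorem there is a function $\Psi$ with $\mathrm E\Psi(X)^2\le\tau_\ell^2$ and $\ell(h)=\mathrm E\Psi(X)F_h(X)$ for all $h$. That is, $\ell=\mathrm E\Psi(X)k_X$. Using the weights $a_i=\Psi(X_i)/|I|$ in (4) gives
$$\mathrm Er_I(\ell)^2\le\frac{3\tau_\ell^2}{2|I|}\le\frac{3\tau_\ell^2k}{n}.$$
Call a block *wide* if $r_I(\ell)^2$ exceeds $2^{16}$ times this bound. By Markov's inequality and the argument for (8), there is an event $\mathcal E$ of probability at least $1-1/n$ on which every link of order $k$ has fewer than $k/4$ wide blocks.

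Work on $\mathcal E$, and let $h=h'-h''$ with $h',h''\in\mathcal C_t\cap\mathcal H_\beta$. For each link, some block is not wide and satisfies (7) for both $h'$ and $h''$. Thus $|\ell(h)|\lesssim\tau_\ell\sqrt{k/n}$. In particular, $|\ell_0(h)|\lesssim\sqrt{\log n/n}$, which is $o(\rho_n)$.

Let $k_0\asymp\log n$ and $k_1\asymp n$ be the smallest and largest orders, and let $\pi_kA$ be a nearest point to $A$ in $\mathcal A_k$. Write
$$A=\pi_{k_0}A+\sum_{k_0<k\le k_1}(\pi_kA-\pi_{k/2}A)+(A-\pi_{k_1}A).$$
All terms but the last correspond to links. By (6), the last has norm $O(\Gamma(\mathcal A)/\sqrt n)$, and we bound it using the definition of $\sigma(\mathcal A)$ and $|F_h|\le2R$. Summing with (6) gives, for every family,
$$\sup_{A\in\mathcal A}|\ell_A(h)|\lesssim\frac{\sigma(\mathcal A)}{\sqrt n}\Big\{\Gamma(\mathcal A)+d(\mathcal A)\sqrt{\log n}\Big\}. \tag{9}$$

In the next two sections we deduce that
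$$\sup_{x\in\mathcal X_\gamma}|F_h(x)|\lesssim\rho_n. \tag{10}$$
This bounds the width of $\mathcal I_n$ on $\mathcal E$. On the event of Section A.1, both $g_t$ and $\hat g_t$ lie in $\mathcal C_t\cap\mathcal H_\beta$ at grid points, so (10) also bounds the error of $\hat\mu$. The regret is at most twice that error plus $1/n$. All three losses are bounded, so the exceptional events contribute $O(1/n)$. Hence (10) gives all the upper bounds.

Below we write $G=G_h$, and note that $\|G\|_{C^\beta}\lesssim1$.

### A.3 Proof of Theorem 2 – Upper Bound for $\gamma<1$

Let $K\asymp\rho_n^{-1/\beta}$ be a power of two. With $\Pi_K$ acting on $s$ and $S_K$ on $y$, we have $\|G-\Pi_KS_KG\|_\infty\lesssim K^{-\beta}$. So (5) becomes
$$F_h(x)=\ell_0(h)+\sum_{W,\Xi\le K}\ell_{\Delta_WA_{\Xi,x}}(h)+O(K^{-\beta}).$$
Put $\lambda(u)=\min\{u,\sqrt{\log(e+u)}\}$. By (9) and Lemmas 2(c) and 4, the term indexed by $(W,\Xi)$ is at most a constant times
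$$n^{-1/2}\big(\Xi^{\kappa/2}+W^{\nu+1/2}\Xi^{-1}\big)\,\Xi^{1/2}\lambda(\Xi W^{-\gamma})\,(W+\log n)^{1/2}.$$
For the first summand in parentheses use $\lambda(\Xi W^{-\gamma})\lesssim\sqrt{\log n}$. For the second use $\sum_\Xi\Xi^{-1/2}\lambda(\Xi W^{-\gamma})\lesssim W^{-\gamma/2}$. Since $K$ grows polynomially in $n$, summation gives
$$|F_h(x)|\lesssim K^{-\beta}+n^{-1/2}\big(K^{1+\kappa/2}\sqrt{\log n}+K^{\nu+1-\gamma/2}\big)\lesssim\rho_n .$$

### A.4 Proof of Theorem 2 – Upper Bound for $\gamma\ge1$

If $\nu<1$, put $V=L\Xi$. If $\nu>1$, let $V$ be the largest power of two not exceeding
$$\Xi\max\Big\{L,\sqrt{(\nu-1)\log\Xi/C_1}\Big\},$$
with $C_1$ from Lemma 2(c). In that case $V\asymp\Xi\sqrt{\log2\Xi}$. In (5), decompose $A_{\Xi,x}$ using the following identity on $[0,1]$:
$$1=S_{L\Xi}+(S_V-S_{L\Xi})+\sum_{W\ge V}T_{V,W}.$$
The middle term vanishes if $\nu<1$.

Let $e(T)$ be the supremum of $\|T(w_x\cdot v\circ x)\|_\infty$ over $x\in\mathcal X_\gamma$ and functions $v$ with $\|v\|_\infty\le1$ and spectrum in $[-2\Xi,2\Xi]$. Let $b(T)=\sup_x|\ell_{TA_{\Xi,x}}(h)|$. We claim the following upper bounds, up to constants.

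| $T$ | $e(T)$ | $b(T)$ | $\sigma(\mathcal A)^2$ |
|---|---|---|---|
| $S_{L\Xi}$ | $1$ | $\Xi^{-\beta}$ | $\Xi^\kappa$ |
| $S_V-S_{L\Xi}$ | $\Xi^{1-\gamma}$ | $\Xi^{1-\gamma-\beta}$ | $\Xi^\nu$ |
| $T_{V,W}$ | $\Xi W^{-\gamma}$ | $\Xi W^{-\gamma-\beta}$ | $\Xi^\kappa+W^{2\nu+1}\Xi^{-2}$ |

The bounds on $e(T)$ follow from Lemma 3 and (2). Those on $\sigma(\mathcal A)$ follow from Lemma 2(c) and the choice of $V$.

*Controlling bias.* For a function $H(s,y)$, write $H_\Xi(s,\cdot)=\phi_\Xi*H(s,\cdot)$. Since $\int H(s,y)A_{\Xi,x}(s',y)\,dy=w_x(s')H_\Xi(s,x(s'))$, we have
$$\Big|\iint H\cdot TA_{\Xi,x}\Big|\le e(T)\int\sup_y|H_\Xi(s,y)|\,ds. \tag{11}$$
Take $H=G1_{[0,1]}$ and use $\|G_\Xi\|_\infty\lesssim\Xi^{-\beta}$. This gives $b(T)$ in the first two rows. For $W>V$ we may take $H=\Delta_WG$ instead, because $\Delta_W$ is an orthogonal projection. Then (2) gives the third row.

For $W=V$, write $T_{V,V}=(1-S_V)-\sum_{W'>V}T_{V,W'}$ on $[0,1]$. The sum contributes $O(\Xi V^{-\gamma-\beta})$. The operator $1-S_V$ is the sum over $W'>V$ of convolutions with $\phi_{W'}$, each of which has $e\lesssim\Xi W'^{-\gamma}$ by Lemma 3.

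For such a convolution put $S=S_{W'/4}$. Since $S\phi_{W'}=0$, we may take $H=(1-S)(G1_{[0,1]})$ in (11). Extend $G$ to $\mathbb R^2$ with bounded $C^\beta$ norm. Then
$$H_\Xi=1_{[0,1]}(1-S)G_\Xi+\big\{1_{[0,1]}SG_\Xi-S(1_{[0,1]}G_\Xi)\big\}.$$
The first term is $O(W'^{-\beta})$. The second is at most $C\Xi^{-\beta}\{1+W'\operatorname{dist}(s,\{0,1\})\}^{-2}$. Summing over $W'>V$ gives a contribution of order
$$\Xi V^{-\gamma}\big(V^{-\beta}+V^{-1}\Xi^{-\beta}\big).$$
As $V^{\beta-1}\lesssim\Xi^\beta$, the table is proved.

*Controlling variability.* Let $e$ and $\sigma^2$ denote the tabulated values. Plancherel's identity in $y$ gives
$$\|TA_{\Xi,x}\|_2^2=\frac1{2\pi}\int|\widetilde\phi_\Xi(\xi)|^2\,\big\|T\big(w_x\exp(-i\xi x)\big)\big\|_2^2\,d\xi\lesssim\Xi e^2 .$$
Here we used the bound $e(T)$ for $s\in[-2,3]$. Outside that interval the function is $O((\Xi|s|)^{-q})$ in the first two rows and zero in the third. Thus $d(\mathcal A)\lesssim\Xi^{1/2}e$.

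Each $T$ is a contraction on $L^2$, and $\|A_{\Xi,x}-A_{\Xi,x'}\|_2\lesssim\Xi^{3/2}\|x-x'\|_\infty$. The sup-norm entropy of the extended curves at scale $\delta$ is $O(\delta^{-1/\gamma})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Dudley's entropy bound therefore gives
$$\Gamma(\mathcal A)\lesssim\Xi^{3/2}\int_0^{Ce/\Xi}\delta^{-1/(2\gamma)}d\delta\lesssim\Xi^{1/2}e\,(\Xi/e)^{1/(2\gamma)}.$$
By (9), whenever the frequencies involved are at most $n$,
$$b(T)\lesssim n^{-1/2}\,\sigma\,\Xi^{1/2}e\,\big\{(\Xi/e)^{1/\gamma}+\log n\big\}^{1/2}. \tag{12}$$

We now sum each row, using (12) up to a cutoff $K$ and the tabulated $b(T)$ beyond it. Terms of order $n^{-1/2}(\log n)^C$ are $o(\rho_n)$.

*First row.* The two bounds are
$$n^{-1/2}\Xi^{(\kappa+1)/2}(\Xi^{1/\gamma}+\log n)^{1/2}\qquad\text{and}\qquad\Xi^{-\beta}. \tag{13}$$
With $K=n^{1/(2\beta+1+\kappa+1/\gamma)}$ the sum is $O(K^{-\beta})$, the first term of $\rho_n$.

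*Second row ($\nu>1$).* The two bounds are $n^{-1/2}\Xi^{\nu/2+2-\gamma}\sqrt{\log n}$ and $\Xi^{1-\gamma-\beta}$. With $K=n^{1/(2\beta+\nu+2)}$ the sum is at most
$$C(\log n)^{3/2}\big\{n^{-1/2}+n^{-(\beta+\gamma-1)/(2\beta+\nu+2)}\big\}.$$
This is $o(\rho_n)$ because $\nu+2<2\nu+1$.

*Third row, $\nu<1$.* Summing over $\Xi\le W$ gives the bounds
$$n^{-1/2}W^{(\kappa+3)/2-\gamma}(W+\log n)^{1/2}\qquad\text{and}\qquad W^{1-\gamma-\beta}.$$
Since $3-2\gamma\le1/\gamma$ for $\gamma\ge1$, these are no larger than (13) with $W$ in place of $\Xi$.

*Third row, $\nu>1$.* Now $W\ge V$ forces $\Xi\lesssim W/\sqrt{\log W}$, and $\sigma\asymp W^{\nu+1/2}/\Xi$. Summing over $\Xi$ gives the bounds
$$\frac{W^{\nu+1-\gamma}(W+\log n)^{1/2}}{\sqrt n\,(\log W)^{1/4}}\qquad\text{and}\qquad\frac{W^{1-\gamma-\beta}}{\sqrt{\log W}}.$$
Take $K=(n/\sqrt{\log n})^{1/(2\beta+2\nu+1)}$. At $W\asymp K$ both bounds have order $K^{1-\gamma-\beta}/\sqrt{\log n}$, the second term of $\rho_n$. The sum over $W>K$ has this order. If $\gamma<\nu+3/2$, so does the sum over $\log n\le W\le K$. All remaining terms add up to $O(n^{-1/2}(\log n)^C)$.

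This proves (10), and with it the upper bounds in Theorem 2.

### A.5 Proofs of Theorems 2 and 3 – Lower Bounds

Let $g_t=h_\theta$ for all $t$, with $\theta$ random. Let $\varepsilon_i(t)$ be constant in $t$, distributed as $N(0,M)$ and independent of $X_i$. Write
$$\operatorname{Reg}_\theta(x)=\sup_{x'\in\mathcal X_\gamma}F_{h_\theta}(x')-F_{h_\theta}(x).$$
Suppose that $\mathrm P\{\operatorname{Reg}_\theta(x)\le\delta\}\le\exp(-N_*)$ for each fixed $x\in\mathcal X_\gamma$.

Compare the joint law of $\theta$ and the data with the law under which the data come from $g=0$, independently of $\theta$. The data processing inequality for the Kullback–Leibler divergence gives Fano's inequality in the form
$$\mathrm P\{\operatorname{Reg}_\theta(\hat x)\le\delta\}\le\frac{n\,\mathrm EF_{h_\theta}(X)^2/(2M)+\log2}{N_*} \tag{14}$$
for every $\hat x$, where the expectation is over both $\theta$ and $X$.

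In each construction below, $h_\theta$ contains a free factor $\eta$, and the right side of (14) is $O(\eta^2)+o(1)$. We fix $\eta$ so small that $h_\theta\in\mathcal H_\beta$ and this bound is at most $(1-\alpha)/2$ for large $n$. Then $\mathfrak R_n^{\rm opt}\gtrsim\delta$.

A near maximizer of any predictor has regret at most twice the uniform error plus $\delta/2$, so $\mathfrak R_n^{\rm pred}\gtrsim\delta$. Applying this to the midpoint of a valid band shows that its maximal length exceeds $\delta/2$ with probability at least $(1-\alpha)/2$. Hence $\mathfrak R_n^{\rm band}\gtrsim\delta$ as well.

In this section we rescale $\phi$ so that $\phi(0)=1$. Then $|\phi|\le1$, because $\widetilde\phi\ge0$.

*A ridge along an unknown curve.* Fix a nonzero smooth $\chi$ with compact support in $(0,1)$ and $0\le\chi\le1$. Let $z,v$ be uniform on $[-B/4,B/4]$ and let $\theta_0,\dots,\theta_{N-1}$ be uniform on $\{1,\dots,Q\}$, all independent. Together they form $\theta$. With $a=\eta\Xi^{-\beta}$, put
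$$h_\theta(s,y)=a\sum_{j=0}^{N-1}\chi(Ns-j)\,\phi\big(\Xi(y-z-vs)-\theta_j\big).$$
Let $C_\phi=\sup_u\sum_{l\in\mathbb Z}|\phi(u-l)|$ and $Q_0=\lceil(6C_\phi)^2\rceil$. For a small constant $c$, choose
$$(N,Q)=\begin{cases}(\Xi,\ \lfloor c\,\Xi^{1-\gamma}\rfloor),&\gamma<1,\\ (\lfloor c\,\Xi^{1/\gamma}\rfloor,\ Q_0),&\gamma\ge1.\end{cases}$$
For large $\Xi$ we have $N\le\Xi$ and $Q\ge Q_0$. Both norms in the definition of $\mathcal H_\beta$ are $O(\eta)$.

Let $\chi_1$ be smooth, compactly supported in $(0,1)$ and equal to one on the support of $\chi$. The curve
$$x_\theta(s)=z+vs+\Xi^{-1}\sum_j\theta_j\chi_1(Ns-j)$$
has $C^\gamma$ norm at most $B/2+CQN^\gamma/\Xi\le B$, and $F_{h_\theta}(x_\theta)=a\int\chi$.

For a fixed $x$, we have $F_{h_\theta}(x)\le a(\int\chi)N^{-1}\sum_jU_j$, where
$$U_j=\frac N{\int\chi}\int\chi(Ns-j)\,\big|\phi\big(\Xi(x(s)-z-vs)-\theta_j\big)\big|\,ds .$$
Given $(z,v)$, the $U_j$ are independent, lie in $[0,1]$ and have means at most $C_\phi/Q$. Chernoff's bound gives
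$$\mathrm P\Big(\sum_jU_j\ge N/2\Big)\le(6C_\phi/Q)^{N/2}\le Q^{-N/4}.$$
So we may take $\delta=\frac a2\int\chi$ and $N_*=\frac N4\log Q$.

Under Assumption 1(iv), Lemma 2(b) gives $\mathrm EF_{h_\theta}(X)^2\lesssim a^2\Xi^{-1-\kappa}$. Choose $\Xi$ so that
$$n\,\Xi^{-2\beta-1-\kappa}\asymp N\log Q .$$
Then the bound (14) is $O(\eta^2)+o(1)$, and $\delta\asymp\Xi^{-\beta}$ is the first term of $\rho_n$.

For an arbitrary law, fix $X$ and the $\theta_j$. Then
$$F_{h_\theta}(X)=a\int_0^1\bar\chi(s)\,\phi\big(\Xi(u(s)-z-vs)\big)\,ds$$
for functions $u$ and $|\bar\chi|\le1$ that do not depend on $(z,v)$. Plancherel's identity, first in $z$ and then in $v$, gives
$$\iint_{\mathbb R^2}F_{h_\theta}(X)^2\,dz\,dv=\frac{a^2}{\Xi^2}\int\frac{|\widetilde\phi(\xi/\Xi)|^2}{|\xi|}\,d\xi\int_0^1\bar\chi^2\lesssim a^2\Xi^{-2}.$$
Thus the preceding argument applies with $\kappa=1$. This proves Theorem 3.

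*A steep oscillation.* If $\nu<1\le\gamma$, the second term of $\rho_n$ is negligible, because
$$\frac{\beta+\gamma-1}{2\beta+2\nu+1}>\frac{\beta+\gamma-1}{2\beta+3}\ge\frac\beta{2\beta+2+1/\gamma}.$$
In the other cases choose powers of two as follows, with $c_1$ a small constant:
$$\begin{aligned}
\gamma<1:&\quad W\asymp n^{1/(2\beta+2\nu+2-\gamma)},&&\Xi\le W^\gamma<2\Xi;\\
\gamma\ge1,\ \nu>1:&\quad W\asymp(n/\sqrt{\log n})^{1/(2\beta+2\nu+1)},&&\Xi\le c_1W/\sqrt{\log W}<2\Xi .
\end{aligned}$$
In both cases $n\,\Xi W^{-2\beta-2\nu-1}\asymp W$, and $\Xi W^{-\beta-\gamma}$ has the order of the second term of $\rho_n$.

Let $s_j$ be the multiples of $D/W$ in $[1/3,2/3]$, and let $\theta_j$ be independent random signs. Put $\varphi=-\phi'$, so that $\varphi(0)=0<\varphi'(0)$. With $a=\eta W^{-\beta}$, define
$$u_\theta(s)=\sum_j\theta_j\phi(W(s-s_j)),\qquad h_\theta(s,y)=a\,u_\theta(s)\,\varphi(\Xi y).$$
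The $l$th derivative of $u_\theta$ is $O(W^l)$ and $\Xi\le W$, so both norms of $h_\theta$ are $O(\eta)$.

For a large constant $D$, we have $|u_\theta|\ge1/2$ within $c/W$ of each $s_j$. Hence $\int_0^1u_\theta^2\gtrsim1$. For a small constant $c_2$, the curve $x=c_2W^{-\gamma}u_\theta$ lies in $\mathcal X_\gamma$. Since $\Xi W^{-\gamma}\le1$, Taylor expansion of $\varphi$ gives
$$F_{h_\theta}(x)\ge a\Big\{c_2\Xi W^{-\gamma}\varphi'(0)\int_0^1u_\theta^2-C(c_2\Xi W^{-\gamma})^2\Big\}\ge2\delta,\qquad\delta:=c_3\,a\,\Xi W^{-\gamma},$$
for a constant $c_3>0$.

For a fixed $x\in\mathcal X_\gamma$, we have $F_{h_\theta}(x)=a\sum_j\theta_jb_j$, where
$$b_j=\int_0^1\phi(W(s-s_j))\,\varphi(\Xi x(s))\,ds=O(\Xi W^{-\gamma-1}).$$
Indeed, the tails of $\phi(W(\cdot-s_j))$ outside $[0,1]$ have integral smaller than any power of $1/W$. The bound then follows from $\int\phi=0$ if $\gamma<1$, and from Lemma 3 with $w=1$ if $\gamma\ge1$. Hoeffding's inequality gives $\mathrm P\{F_{h_\theta}(x)\ge\delta\}\le\exp(-cW)$, so we may take $N_*=cW$.

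It remains to bound the second moment. Averaging over the signs gives $\mathrm E|\widetilde u_\theta(\omega)|^2\lesssim W^{-1}1\{|\omega|\ge W/2\}$. Restricting $u_\theta$ to $[0,1]$ changes $\widetilde u_\theta$ uniformly by less than any power of $1/W$. Let $\varphi_m$ be the Hermite coefficients of $\varphi(\Xi\,\cdot)$. By (15) below and Lemma 1(a),
$$\mathrm EF_{h_\theta}(X)^2\lesssim\frac{a^2}W\Big[\sum_{m\ge1}\varphi_m^2\big\{mW^{-2\nu}+\exp(-cW^2/m)\big\}+W^{-2\nu}\Big].$$
Here $\sum m\varphi_m^2=\Xi^2\int\varphi'(\Xi y)^2p(y)\,dy\lesssim\Xi$. For $m\le8\Xi^2$, the exponential is at most $W^{-2\nu}$ when $c_1$ is small and $n$ is large. For $m>8\Xi^2$, Lemma 2(a) bounds the exponential terms in total by
$$C\sum_m\exp(-cm-cW^2/m)\lesssim\exp(-c'W).$$
Therefore $n\,\mathrm EF_{h_\theta}(X)^2\lesssim na^2\Xi W^{-2\nu-1}\asymp\eta^2W$. The bound (14) is again $O(\eta^2)+o(1)$, which completes the proof of Theorem 2. ∎

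### A.6 Auxiliary Lemmas

Let $H_m$ be the Hermite polynomials, orthonormal in $L^2(p)$, and write $v_m=\int vH_mp$. Let $f_m$ be the $m$-fold convolution of $f$. Under Assumption 1(iv), $\mathrm EH_m(X(s))H_{m'}(X(s'))$ vanishes for $m\ne m'$. For $m=m'$ it is the $m$th power of the correlation, whose spectral density is $f_m$ when $m\ge1$. Consequently
$$\mathrm EF_h(X)^2=\Big(\int_0^1h_0\Big)^2+\sum_{m\ge1}\int|\widetilde h_m(\omega)|^2f_m(\omega)\,d\omega, \tag{15}$$
where $h_m(s)$ is the $m$th coefficient of $h(s,\cdot)$, extended by zero outside $[0,1]$.

**Lemma 1.** *Under Assumption 1(iv), uniformly in $m\ge1$, $u>0$ and $\omega\in\mathbb R$:*

*(a) $\int_{|\omega|\ge u}f_m\lesssim mu^{-2\nu}+1_{\{\nu>1\}}\exp(-cu^2/m)$.*

*(b) $f_m(\omega)\lesssim m^{-\kappa/2}$.*

*(c) $1/f_m(\omega)\lesssim m^{\kappa/2}+|\omega|^{2\nu+1}/m$. If $\nu>1$, also $1/f_m(\omega)\lesssim\sqrt m\exp(C\omega^2/m)$.*

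**Lemma 2.** *Let Assumption 1(iv) hold.*

*(a) If $v\in L^2(\mathbb R)$ has spectrum in $\mathcal B_\Xi$, then $\sum|v_m|^2\le\|v\|_2^2$, and*
$$|v_m|^2\lesssim\|v\|_2^2\exp\{-c(m+\Xi^2)\}\qquad\text{for }m\notin[\Xi^2/8,\,8\Xi^2].$$

*(b) If $h\in\mathbb K$ and every $h(s,\cdot)$ has spectrum in $\mathcal B_\Xi$, then $\mathrm EF_h(X)^2\lesssim\Xi^{-\kappa}\|h\|_2^2$.*

*(c) Let $A\in L^2(\mathbb R^2)$ have spectrum in $\mathcal B_\Xi$ as a function of $y$. As a function of $s$, let it either have spectrum in $[-2W,2W]$ or lie in the range of $\Pi_W$. Then for all $h\in\mathbb K$,*
$$\ell_A(h)^2\lesssim\big(\Xi^\kappa+W^{2\nu+1}\Xi^{-2}\big)\,\|A\|_2^2\;\mathrm EF_h(X)^2 .$$
*In the first case, if $\nu>1$, the factor in parentheses may be replaced by $\Xi\exp(C_1W^2/\Xi^2)$, for a constant $C_1$.*

**Lemma 3.** *Let $1\le\gamma<q$, $\|x\|_{C^\gamma(\mathbb R)}\le B'$ and $\|w\|_{C^\gamma(\mathbb R)}\lesssim1$. Let $v$ have spectrum in $[-2\Xi,2\Xi]$ and $\|v\|_\infty\le1$, and put $U=w\cdot v\circ x$. For $L\Xi\le V<W$,*
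$$\|\phi_W*U\|_\infty\lesssim\Xi W^{-\gamma},\qquad\|(1-S_V)U\|_\infty\lesssim\Xi V^{-\gamma},\qquad\|\Delta_W(1-S_V)U\|_\infty\lesssim\Xi W^{-\gamma}.$$

**Lemma 4.** *Let $\gamma<1$, and let $\mathcal A$ be the family defined by $(\Xi,\Delta_W)$. With $\lambda$ as in Section A.3,*
$$d(\mathcal A)\lesssim\Xi^{1/2}\lambda(\Xi W^{-\gamma}),\qquad\Gamma(\mathcal A)\lesssim(W\Xi)^{1/2}\lambda(\Xi W^{-\gamma}).$$

#### Proof of Lemma 1

Let $\omega_1,\omega_2,\dots$ be independent with the symmetric density $f$, and let $\Sigma_m$ be their partial sums. Truncating the first $m$ variables at $u$ changes $\Sigma_m$ with probability $O(mu^{-2\nu})$. The truncated variables are centered, and their $l$th absolute moments are $O(u^{l-2\nu})$ for $l>2\nu$. If $\nu<1$, Chebyshev's inequality gives (a).

If $\nu>1$, apply the Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8) with $l=2\nu+1$. It states that independent centered variables $\xi_i$ satisfy, for $l\ge2$,
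$$\mathrm P\Big(\Big|\sum\xi_i\Big|\ge u\Big)\le C_lu^{-l}\sum\mathrm E|\xi_i|^l+2\exp\Big(-c_lu^2\Big/\sum\mathrm E\xi_i^2\Big).$$
This proves (a), for $f$ and equally for any symmetric density bounded by $Cf$.

Let $\pi$ be a symmetric stable density of index $2/\kappa$. It is normal if $\nu>1$, and $\pi(\omega)\asymp(1+|\omega|)^{-2\nu-1}$ if $\nu<1$. Hence $f=\epsilon\pi+(1-\epsilon)f^\circ$ for some $\epsilon\in(0,1)$ and a symmetric density $f^\circ\lesssim f$.

It follows that $\Sigma_m$ is distributed as $J^{\kappa/2}\zeta+\Sigma^\circ$. Here $J$ is binomial$(m,\epsilon)$, the variable $\Sigma^\circ$ is a sum of $m-J$ independent variables with density $f^\circ$, and $\zeta$ has density $\pi$ and is independent of both. Conditioning gives
$$f_m\le\|\pi\|_\infty\,\mathrm E[J^{-\kappa/2};\,J\ge1]+(1-\epsilon)^m\|f^\circ\|_\infty\lesssim m^{-\kappa/2},$$
which is (b).

By (a) for $f^\circ$, the event $\{J\ge\epsilon m/2,\ |\Sigma^\circ|\le Cm^{\kappa/2}\}$ has probability bounded away from zero. Therefore
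$$f_m(\omega)\gtrsim m^{-\kappa/2}\,\pi\big(C+C|\omega|m^{-\kappa/2}\big).$$
This proves (c), except for its first bound when $\nu>1$ and $|\omega|>C'\sqrt m$, with $C'$ a large constant. In that range, separate the summand of largest modulus to obtain
$$f_m(\omega)\ge m\,\mathrm E\Big[f(\omega-\Sigma_{m-1});\ |\Sigma_{m-1}|<\tfrac{|\omega|}2,\ \max_{i<m}|\omega_i|<\tfrac{|\omega|}2\Big].$$
By Chebyshev's inequality the event has probability at least $1/2$. So $f_m(\omega)\gtrsim m|\omega|^{-2\nu-1}$. ∎

#### Proof of Lemma 2

(a) The first claim holds because $p\le1$. For the second, recall that
$$\int\exp(i\xi y)H_m(y)p(y)\,dy=\frac{(i\xi)^m\exp(-\xi^2/2)}{\sqrt{m!}}.$$
Fourier inversion and the Cauchy–Schwarz inequality give
$$|v_m|^2\le\|v\|_2^2\int_{\mathcal B_\Xi}\exp(-\xi^2)\frac{\xi^{2m}}{m!}\,d\xi .$$
The integrand is a Poisson probability with mean $\xi^2$. Apart from the trivial case $\Xi=1$, $m=0$, the indices in question satisfy $m\le\xi^2/2$ or $m\ge2\xi^2$ throughout $\mathcal B_\Xi$. The Poisson Chernoff bound gives the claim.

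(b) By (15) and Lemma 1(b), $\mathrm EF_h(X)^2\lesssim\sum_{m\ge0}(1+m)^{-\kappa/2}\|h_m\|_2^2$. Now apply (a) to each $h(s,\cdot)$.

(c) Since $\ell_A$ depends only on $s\in[0,1]$, in the wavelet case we may replace $A$ by the extension in (3). This does not affect its spectrum in $y$. Parseval's identity in $L^2(p)$ gives $\ell_A(h)=\sum_{m\ge1}\int h_mA_m\,ds$. By Plancherel's identity, Cauchy–Schwarz and (15),
$$\ell_A(h)^2\le\mathrm EF_h(X)^2\int\sum_{m\ge1}\frac{|\widetilde A_m(\omega)|^2}{f_m(\omega)}\,d\omega .$$
Fix $\omega$ and apply (a) to $v=\widetilde A(\omega,\cdot)$, the transform being taken in $s$. By Lemma 1(c), the indices $m\in[\Xi^2/8,8\Xi^2]$ contribute at most
$$C\big(\Xi^\kappa+|\omega|^{2\nu+1}\Xi^{-2}\big)\|v\|_2^2 .$$
If $\nu>1$, they also contribute at most $C\Xi\exp(C\omega^2/\Xi^2)\|v\|_2^2$. The other indices contribute at most $C\exp(-c\Xi^2)(1+|\omega|^{2\nu+1})\|v\|_2^2$, which either bound absorbs. Integrate over $\omega$, using the restriction on the spectrum or (3). ∎

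#### Proof of Lemma 3

We have $\phi_W*U(s)=\int\phi(u)U(s+u/W)\,du$, and Bernstein's inequality gives $\|v^{(l)}\|_\infty\le(2\Xi)^l$. Replace $x$, and then $w$, by its Taylor polynomial at $s$ of degree $\lceil\gamma\rceil-1$. This changes $U(s+u/W)$ by $O(\Xi|u/W|^\gamma)$, and the integral by $O(\Xi W^{-\gamma})$.

The polynomial replacing $x(s+u/W)$ has the form $x(s)+\tau u+P(u)$, where $|\tau|\le B'/W$ and $|P(u)|\lesssim W^{-2}(1+|u|)^\gamma$. Expand $v$ about $x(s)+\tau u$, keeping $q$ terms. The remainder contributes $O((\Xi W^{-2})^q)=O(W^{-\gamma})$ to the integral.

Each retained term is a polynomial in $u$ times $v^{(l)}(x(s)+\tau u)$. Its spectrum lies in $[-1/4,1/4]$, because $2\Xi|\tau|\le2B'/L\le1/4$. It therefore integrates to zero against $\phi$. This proves the first bound.

The second follows from $(1-S_V)U=\sum_{W'>V}\phi_{W'}*U$. For the third, Bernstein's inequality and (2) give
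$$\|\Delta_W(\phi_{W'}*U)\|_\infty\lesssim\min\{1,(W'/W)^q\}\,\Xi W'^{-\gamma}.$$
Sum over $W'$, using $q>\gamma$. ∎

#### Proof of Lemma 4

The processes $\zeta_j(z)=Z\big(\psi_{Wj}\otimes\phi_\Xi(z-\cdot)\big)/p(z)$, $|z|\le B$, are independent and Gaussian, with
$$\mathrm E\zeta_j(z)^2\lesssim\Xi,\qquad\mathrm E\{\zeta_j(z)-\zeta_j(z')\}^2\lesssim\Xi\min(1,\Xi|z-z'|)^2 .$$
Moreover,
$$Z(\Delta_WA_{\Xi,x})=\sum_j\int\psi_{Wj}(s)\,\zeta_j(x(s))\,ds. \tag{16}$$
Put $u=\Xi W^{-\gamma}$. If $W=W_0$, there are $O(1)$ terms and $u\asymp\Xi$. Both claims then follow from the variance bound and Dudley's bound $\mathrm E\sup|\zeta_j|\lesssim\sqrt{\Xi\log2\Xi}$.

Let $W>W_0$. Round $x(j/W)$ toward zero to a multiple $z_j$ of $W^{-\gamma}$. Then $|x(s)-z_j|\le CW^{-\gamma}$ on the support of $\psi_{Wj}$. Since $\int\psi_{Wj}=0$, we may subtract $\zeta_j(z_j)$ inside the $j$th integral in (16). That integral has variance $O(W^{-1}\Xi\min(1,u)^2)$. Independence and $\min(1,u)\le\lambda(u)$ now give the bound on $d(\mathcal A)$.

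For $\Gamma(\mathcal A)$ we count paths, as is usual in last passage percolation (cf. Cox et al., 1993). The sum (16) is at most $CW^{-1/2}\sum_jD_j(z_j)$, where
$$D_j(z)=\sup\big\{|\zeta_j(z')-\zeta_j(z)|:\ |z'-z|\le CW^{-\gamma},\ |z'|\le B\big\}.$$
Dudley's bound gives $\mathrm ED_j(z)\lesssim\Xi^{1/2}\lambda(u)$. By Gaussian concentration and independence, for a fixed sequence $(z_j)$ the centered sum $\sum_j\{D_j(z_j)-\mathrm ED_j(z_j)\}$ is sub-Gaussian with variance parameter $O(W\Xi\lambda(u)^2)$.

Consecutive $z_j$ differ by $O(W^{-\gamma})$, so at most $\exp(CW)$ sequences occur as $x$ ranges over $\mathcal X_\gamma$. Hence
$$\mathrm E\max_{(z_j)}\sum_jD_j(z_j)\lesssim W\,\Xi^{1/2}\lambda(u).$$
Multiplying by $W^{-1/2}$ completes the proof. ∎
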